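\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\St}{\mathcal{S}^{n,r}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\BPP}{\mathsf{BPP}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sign}{sign}

\title{Sparsity Penalties on Compact Manifolds: Exactness up to the Codimension and a Nearly Matching Hardness Result}
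\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang, Xu, Cai, and Liu proved that two difference-of-convex (DC) penalties exactly reformulate $\ell_0$-constrained and $\ell_0$-regularized problems on the sphere, and left other manifolds open. We measure the failure of exactness by the \emph{excess}, the number of additional nonzeros needed to match the optimal value of the penalized model. For Lipschitz objectives on any compact submanifold, both DC penalties have excess at most the codimension once their parameters pass a finite threshold. On the Stiefel manifold of $n\times r$ matrices, the codimension is $r(r+1)/2$ and the thresholds are polynomial in $n$. Our main result shows that no efficient penalty improves this exponent: for every $\epsilon>0$, unless $\NP\subseteq\BPP$, no efficient penalty has excess at most $r^{2-\epsilon}$ on all instances of sparse principal component analysis. Here a penalty is efficient if it can be evaluated in polynomial time and is H\"older continuous with a fixed exponent and a constant $2^{\mathrm{poly}(n)}$, uniformly over data of bounded norm. It may otherwise depend on the data and on the manifold in any way. Thus, under the same hypothesis, no efficient exact penalty exists for this problem. For smooth objectives and sufficiently tall matrices, we also give an explicit rounding with a penalty threshold independent of $n$.
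\end{abstract}

\noindent\textbf{Key words.} exact penalty, difference-of-convex optimization, Stiefel manifold, sparse principal component analysis, computational complexity

\smallskip
\noindent\textbf{MSC codes.} 90C26, 90C60, 68Q17

\section{Introduction}
This paper concerns continuous reformulations of the sparse optimization problems
\begin{equation}\label{eq:problems}
\OPT_k:=\min\{f(x)\mid x\in\M,\ \|x\|_0\le k\},\qquad
\OPT^\sigma:=\min_{x\in\M}\,\{f(x)+\sigma\|x\|_0\},
\end{equation}
where $\|x\|_0$ counts the nonzero entries of $x$ and $\sigma>0$. We work under the following assumption.

\begin{assumption}\label{ass:basic}
The set $\M\subset\R^d$ is a compact embedded $C^1$ submanifold without boundary, of codimension $m$. The function $f$ is $L$-Lipschitz on $\M$ for the Euclidean distance. Whenever $\OPT_k$ is considered, its feasible set is nonempty.
\end{assumption}

Riemannian algorithms are usually applied to a surrogate $\min_{\M}(f+\psi)$ with a continuous penalty $\psi$. We include the penalty parameter in $\psi$ and measure the quality of the surrogate in units of nonzeros.

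\begin{definition}\label{def:excess}
A function $\psi$ is a \emph{penalty for $\OPT_k$} if it vanishes on the feasible set. It is \emph{exact with excess $e$} if
\[
\OPT_{k+e}\le \min_{\M}(f+\psi)\le \OPT_k.
\]
A function $\psi$ is a \emph{penalty for $\OPT^\sigma$} if $\psi\le\sigma\|\cdot\|_0$ on $\M$. It is \emph{exact with excess $e$} if
\[
\OPT^\sigma-\sigma e\le \min_{\M}(f+\psi)\le\OPT^\sigma.
\]
\end{definition}

The two upper bounds hold for every penalty. Excess zero means equality of optimal values, as in the classical theory of exact penalties.

\subsection{Motivating examples}
\begin{example}\label{ex:dc}
Let $\|x\|_{[k]}$ be the sum of the $k$ largest absolute entries of $x$, and put
\[
\rho_k(x):=\|x\|_1-\|x\|_{[k]},\qquad \Phi_\upsilon(x):=\sum_i\min\{\upsilon|x_i|,1\}.
\]
Then $\gamma\rho_k$ and $\sigma\Phi_\upsilon$ are difference-of-convex (DC) penalties for the two problems in \eqref{eq:problems}. Jiang, Xu, Cai, and Liu \cite[Theorems 3.3 and 3.7]{JXCL} showed that on the sphere they preserve the global minimizers for finite $\gamma$ and $\upsilon$, and they asked for an extension to general manifolds. Their main application is sparse principal component analysis (SPCA):
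\begin{equation}\label{eq:spca}
\M=\St:=\{X\in\R^{n\times r}\mid X^\top X=I_r\},\qquad f=f_A,\quad f_A(X):=-\|AX\|_F^2,
\end{equation}
where $A$ is a data matrix. Their finite-parameter theorems cover only $r=1$.
\end{example}

\begin{example}\label{ex:small}
For $0<t\le1$, let $X_t\in\mathcal S^{3,2}$ have columns proportional to $(t,1,0)^\top$ and $(t,-t^2,1)^\top$. Then $\rho_4(X_t)\le t^2$. The four entries proportional to $t$ or $1$ have modulus at least $t/2$, and no matrix with orthogonal columns has exactly these nonzeros. Hence $X_t$ has distance at least $t/2$ from the feasible set with $k=4$. The linear error bound in \cite[Lemma 3.5]{JXCL} therefore fails on $\mathcal S^{3,2}$.
\end{example}

Example \ref{ex:small} suggests looking for a better penalty. One could take a root of $\rho_k$, or add terms that detect supports incompatible with orthogonality. An exact penalty certainly exists, namely $L$ times the distance to the feasible set. The question is whether one exists that can be evaluated efficiently and, if not, how small the excess can be made.

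\subsection{Related works}
\paragraph{Exact penalties for sparsity.}
Finite-parameter equivalences in Euclidean settings appear in \cite{LeThi,GTT,ZLSM}. Beyond the sphere, Xu et al.\ \cite{Kmeans} recently proved that $\gamma\rho_n$ is exact for K-means clustering. Their manifold consists of the $X\in\St$ whose range contains the all-ones vector, and their budget $k=n$ forces the columns to have disjoint supports. Error bounds and exact penalties are also known for nonnegativity and columnwise sign constraints on $\St$ \cite{JMWC,CHZ}. These generally involve square roots, which is one reason why we allow H\"older continuous penalties.

\paragraph{Sparsity and orthogonality.}
Curtis and Shader \cite{CS} and Chen and Huang \cite{CH} study when $\St$ meets a coordinate subspace transversally. The latter work shows that transversality can fail for $r>1$ and restores it by perturbing the orthogonality constraints. Cory-Wright and Pauphilet \cite{CP} develop semidefinite relaxations of SPCA with several orthogonal components. To our knowledge, no earlier lower bound applies to all efficiently computable penalties.

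\paragraph{Hardness.}
SPCA is NP-hard already for $r=1$ \cite{MI}. This does not obstruct exact penalization, because the penalized problem is allowed to be hard; indeed, the DC penalties are exact for $r=1$. Our result concerns the cost of \emph{evaluating} a penalty at one point. Its proof borrows the encoding of exact cover by sparse linear systems from Natarajan \cite{Nat}, the repetition of equations from Arora et al.\ \cite{ABSS}, and the counting of zero patterns from R\'onyai, Babai, and Ganapathy \cite{RBG}.

\begin{table}[t]
\centering\small
\caption{Penalties for $\OPT_k$. The constants $G$ and $L_f$ are defined in Theorem \ref{thm:smooth}.}\label{tab:summary}
\medskip
\begin{tabular}{llll}
\toprule
Result & Setting & Excess & Penalty threshold\\
\midrule
\cite{JXCL} & sphere in $\R^n$ & $0$ & $nL/k$\\
\cite{Kmeans} & K-means manifold, $k=n$ & $0$ & $8r\sqrt{nr}\,L$\\
Theorem \ref{thm:upper} & compact, codimension $m$ & $m$ & finite\\
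Theorem \ref{thm:upper} & $\St$ & $r(r+1)/2$ & $10nr^{7/2}L$\\
Theorem \ref{thm:smooth} & $\St$, $n\ge k+r$, smooth $f$ & $r(r+1)/2$ & $(1+\sqrt r)(G+L_f)$\\
\midrule
Theorem \ref{thm:main} & SPCA, $\NP\not\subseteq\BPP$ & not $r^{2-\epsilon}$ & any efficient penalty\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our contributions}
Our results are listed in Table \ref{tab:summary}. The second one below is the main theorem.

(i) \emph{Exactness up to the codimension.} Under Assumption \ref{ass:basic}, both DC penalties are exact with excess $m$ for finite parameters. The argument is elementary. On $\St$ it gives excess $r(r+1)/2$ with parameters polynomial in $n$.

(ii) \emph{No efficient penalty has a smaller exponent.} Fix $\epsilon>0$ and assume $\NP\not\subseteq\BPP$. Then no efficient penalty, in the sense of Definition \ref{def:efficient}, is exact with excess $r^{2-\epsilon}$ for all SPCA instances. This holds for both problems in \eqref{eq:problems}. It covers nonseparable, data-dependent, and non-Lipschitz penalties, with parameters up to $2^{\mathrm{poly}(n)}$ for data of bounded norm. Within this class, the equivalences of \cite{JXCL} cannot be recovered on $\St$ by redesigning the penalty, and the two DC penalties already attain the best exponent of $r$.

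(iii) \emph{Explicit rounding for tall matrices.} For smooth $f$ and $n\ge k+r$, the threshold for $\gamma$ can be taken independent of $n$. If the budget is $s$ nonzeros in each row and column and $n\ge(s^2+1)r$, a DC penalty can be rounded to $s^2+1$ nonzeros per row and column. For SPCA, its threshold depends only on $s$ and $\|A\|_2$.

Section \ref{sec:prelim} fixes the notation and defines efficient penalties. Section \ref{sec:upper} proves (i) and (iii). Section \ref{sec:supports} constructs the supports used in the lower bound, and Section \ref{sec:hard} derives (ii) from them. Section \ref{sec:concl} concludes.

\section{Notation and preliminaries}\label{sec:prelim}
We write $[r]=\{1,\dots,r\}$. For matrices, $\|\cdot\|_0$ and $\|\cdot\|_1$ are entrywise, while $\|\cdot\|_F$ and $\|\cdot\|_2$ are the Frobenius and spectral norms. The support $\supp X$ is the set of positions of the nonzero entries. A \emph{truncation} of $x$ is obtained by replacing some entries of $x$ by zero. The class $\BPP$ consists of the decision problems solvable in randomized polynomial time with error probability at most $1/3$.

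\begin{definition}\label{def:efficient}
Consider the SPCA instances \eqref{eq:spca} with rational $A$ and $\|A\|_2\le2$, together with an integer $k\ge r$ or a rational $\sigma\in(0,1]$. Suppose that a penalty $\psi:[-1,1]^{n\times r}\to\R$ is assigned to each instance. This family is \emph{efficient} if the following hold.
\begin{enumerate}
\item[(i)] There are $\theta\in(0,1]$ and a polynomial $\pi$ with nonnegative integer coefficients, both independent of the instance, such that
\[
|\psi(U)-\psi(V)|\le 2^{\pi(n)}\|U-V\|_F^\theta\qquad\text{for all }U,V\in[-1,1]^{n\times r}.
\]
\item[(ii)] Given the instance, a rational $U$, and $\ell\in\mathbb N$, one can compute $\psi(U)$ within $2^{-\ell}$ in time polynomial in $\ell$ and in the bit length of the input.
\end{enumerate}
\end{definition}

We use two published results. The first concerns \emph{exact cover by 3-sets} (X3C): given a family of three-element subsets of $[3q]$, decide whether $q$ of them cover $[3q]$. This problem is NP-complete \cite{GJ}. The second concerns zero patterns. The zero pattern of polynomials $p_1,\dots,p_h$ at a point $z$ is the set $\{i\mid p_i(z)=0\}$.

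\begin{lemma}[{\cite[Theorem 1.1]{RBG}}]\label{lem:rbg}
A sequence of polynomials in $x$ variables whose degrees sum to at most $D$ has at most $\binom{x+D}{x}\le(D+1)^x$ zero patterns.
\end{lemma}

\section{Exactness of the DC models up to the codimension}\label{sec:upper}
We first show that a small truncation can be repaired by changing $m$ coordinates. The explicit constants use the maximal-volume principle \cite{GTZ}.

\begin{lemma}\label{lem:repair}
Let $\M$ satisfy Assumption \ref{ass:basic}. There are $C,\tau_0>0$ such that, for every $x\in\M$ and every truncation $z$ of $x$ with $\|x-z\|\le\tau_0$, some $y\in\M$ satisfies
\[
\|y\|_0\le\|z\|_0+m,\qquad \|y-x\|\le C\|x-z\|.
\]
For $\M=\St$, one can take $C=3\kappa$ and $\tau_0=1/(5\kappa^2)$, where $\kappa=\sqrt{nr^3}$.
\end{lemma}
\begin{proof}
By the implicit function theorem, every point of $\M$ has a neighborhood in $\M$ that is the graph of a Lipschitz map. This map expresses $m$ coordinates in terms of the others, which range over a ball. Finitely many graphs over the concentric balls of half the radius cover $\M$. Let $\tau_0$ be the least of these half radii. If $x$ lies in one of the smaller graphs, take $y$ in the corresponding full graph with the same free coordinates as $z$. This proves the first claim.

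Let now $X\in\St$, let $S$ be a truncation, and put $T=X-S$ and $\tau=\|T\|_F$. The map $\mathcal D(U)=(X^\top U+U^\top X)/2$ takes values in the symmetric matrices, and its adjoint $\Lambda\mapsto X\Lambda$ is an isometry. We may thus regard $\mathcal D$ as an $m\times nr$ matrix with orthonormal rows, where $m=r(r+1)/2$. Choose a set $I$ of $m$ columns that maximizes $|\det\mathcal D_I|$. By Cramer's rule, the entries of $\mathcal D_I^{-1}\mathcal D$ have modulus at most one. Hence
\[
\|\mathcal D_I^{-1}\|_2=\|\mathcal D_I^{-1}\mathcal D\|_2\le\sqrt{mnr}\le\kappa.
\]
For $U$ supported on $I$, the matrix $S+U$ lies in $\St$ if and only if
\[
U=\mathcal D_I^{-1}\big(\mathcal D(T)-\tfrac12(U-T)^\top(U-T)\big).
\]
If $\|U\|_F\le2\kappa\tau$ and $\tau\le1/(5\kappa^2)$, the right side has norm at most $\kappa\tau+\frac92\kappa^3\tau^2\le2\kappa\tau$. Brouwer's theorem gives a solution in this ball, and $Y=S+U$ satisfies $\|Y-X\|_F\le3\kappa\tau$.
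\end{proof}

\begin{theorem}\label{thm:upper}
Suppose that Assumption \ref{ass:basic} holds, and let $C,\tau_0$ be as in Lemma \ref{lem:repair}. If
\[
\gamma\ge L\max\{C,\diam(\M)/\tau_0\},\qquad \upsilon\ge\max\{CL/\sigma,\ d/\tau_0\},
\]
then $\gamma\rho_k$ and $\sigma\Phi_\upsilon$ are exact with excess $m$. On $\St$, the excess is $r(r+1)/2$, and it suffices that $\gamma\ge10nr^{7/2}L$ and $\upsilon\ge\max\{3\sqrt{nr^3}\,L/\sigma,\ 5n^2r^4\}$.
\end{theorem}
\begin{proof}
Fix $x\in\M$ and let $z$ keep its $k$ largest absolute entries, so that $\|x-z\|\le\rho_k(x)$. If $\rho_k(x)\le\tau_0$, take $y$ from Lemma \ref{lem:repair}. Otherwise take any feasible $y$. In both cases, $\|y\|_0\le k+m$ and $f(y)\le f(x)+\gamma\rho_k(x)$.

For the second penalty, let $z$ keep the entries of modulus at least $1/\upsilon$, and put $\tau=\|x-z\|_1$. Then $\tau\le d/\upsilon\le\tau_0$ and $\Phi_\upsilon(x)=\|z\|_0+\upsilon\tau$. The point $y$ of Lemma \ref{lem:repair} satisfies
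\[
f(y)+\sigma\|y\|_0\le f(x)+CL\tau+\sigma\|z\|_0+\sigma m\le f(x)+\sigma\Phi_\upsilon(x)+\sigma m.
\]
Minimizing over $x$ proves both claims. On $\St$, use $d=nr$ and $\diam(\St)\le2\sqrt r$.
\end{proof}

For SPCA with $\|A\|_2\le2$, one can take $L=8\sqrt r$. With the parameters above rounded up to integers, both penalties are efficient with $\theta=1$.

The thresholds improve when $f$ is smooth and some rows are unused. To state a second variant, define the DC function
\[
\widetilde\rho_s(X):=\sum_{j=1}^r\rho_s(Xe_j)+\sum_{i=1}^n\rho_s(X^\top e_i).
\]
It vanishes exactly when each row and column of $X$ has at most $s$ nonzeros.

\begin{theorem}\label{thm:smooth}
Let $f$ be differentiable, and let $G,L_f\ge0$. Suppose that, for all $X,Y\in\St$, the columns of $\nabla f(X)$ have norm at most $G$ and
\[
f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\tfrac{L_f}{2}\|Y-X\|_F^2.
\]
Then the following hold for every $X\in\St$.
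\begin{enumerate}
\item[(i)] If $n\ge k+r$, some $Y\in\St$ has $\|Y\|_0\le k+r(r+1)/2$ and
\[
f(Y)\le f(X)+(1+\sqrt r)(G+L_f)\rho_k(X).
\]
\item[(ii)] If $n\ge(s^2+1)r$, some $Y\in\St$ has at most $s^2+1$ nonzeros in each row and column and
\[
f(Y)\le f(X)+(1+s)(G+L_f)\widetilde\rho_s(X).
\]
\end{enumerate}
For SPCA, one can take $G=2\|A\|_2^2$ and $L_f=0$.
\end{theorem}
\begin{proof}
In case (i), let $S$ keep the $k$ largest absolute entries of $X$, and put $\beta=\sqrt r$. In case (ii), select $s$ largest absolute entries in each row and in each column, let $S$ keep the entries selected twice, and put $\beta=s$. Write $T=X-S$ and $\tau=\|T\|_1$. Then $\tau$ is at most $\rho_k(X)$ or $\widetilde\rho_s(X)$, respectively.

The matrix $E=I-S^\top S=X^\top T+T^\top S$ has at most $\beta^2$ nonzeros per column. Each row of $S$ has $\ell_1$-norm at most $\beta$, since the rows of $X$ have norm at most one. Summing over $\supp E$ gives
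\[
\|E\|_1\le\beta\sum_j\|X^\top Te_j\|+\|T^\top S\|_1\le2\beta\tau.
\]
Let $D$ be diagonal with $D_{jj}=\sum_{l\ne j}|E_{jl}|$, and note that $E_{jj}\ge0$. We use the standard factorization of a diagonally dominant matrix \cite{BCPT}. Let $B$ have the rows $E_{jj}^{1/2}e_j^\top$ for $j\in[r]$ and the rows $|E_{jl}|^{1/2}(e_j+\sign(E_{jl})e_l)^\top$ for $j<l$ with $E_{jl}\ne0$. Then $B^\top B=E+D$. In case (ii), each column of $B$ has at most $s(s-1)+1$ nonzeros. In case (i), replace $B$ by the $r\times r$ triangular factor of its QR decomposition.

The assumptions on $n$ allow us to place the rows of $B$ in zero rows of $S$. Then $Y^\pm=(S\pm B)(I+D)^{-1/2}$ lie in $\St$ and have the stated sparsity. Their mean $\bar Y=S(I+D)^{-1/2}$ satisfies
\[
\omega:=\sum_j\|(\bar Y-X)e_j\|\le\tau+\tfrac12\sum_jD_{jj}\le(1+\beta)\tau.
\]
The mean of $\|Y^\pm-X\|_F^2$ equals $2\langle X-\bar Y,X\rangle\le2\omega$. Therefore the mean of $f(Y^\pm)$ is at most $f(X)+(G+L_f)\omega$, and one of the two signs has the required property.
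\end{proof}

\section{Supports that are hard to orthogonalize}\label{sec:supports}
We now turn an X3C instance into a matrix with almost orthogonal columns. If an exact cover exists, a prescribed number of tiny additional entries makes the columns orthogonal. Otherwise, with high probability, many more entries are needed, whatever their sizes and positions.

Throughout this section, $\epsilon\in(0,1)$ and an integer $\mu\ge1$ are fixed. For $0<t\le1/2$, put $\delta_i=t^{2i+2}$ and $\delta=\delta_\mu$. All supports below are independent of $t$.

\subsection{Chains}
A \emph{chain} is a matrix with columns $u_0,v_0,\dots,u_\mu,v_\mu$ and $4\mu+1$ rows. Its base row has the entry $t$ in columns $u_0$ and $v_0$. For each level $i\in[\mu]$, it has four further rows:
\begin{equation}\label{eq:chain}
\begin{array}{cccc}
u_i&v_i&u_{i-1}&v_{i-1}\\ \hline
t&t&1&1-\delta_{i-1}\\
t&t(\delta_{i-1}-1)&-1&1\\
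t&0&0&\delta_{i-1}-2\\
0&t&\delta_{i-1}-2&0
\end{array}
\end{equation}
All other entries are zero. The nonzero entries have modulus in $[t/2,2]$. We call the $3\mu+1$ pairs $\{u_i,v_i\}$, $\{u_i,u_{i-1}\}$, and $\{v_i,v_{i-1}\}$ \emph{critical}. The next lemma shows that a chain has a very small defect that cannot be removed without changing its support.

\begin{lemma}\label{lem:chain}
Distinct columns of a chain are orthogonal, except that $\langle u_\mu,v_\mu\rangle=\delta$. In every real matrix with the same support as a chain, some critical pair is not orthogonal.
\end{lemma}
\begin{proof}
The base row contributes $\delta_0$ to $\langle u_0,v_0\rangle$. Block \eqref{eq:chain} contributes $-\delta_{i-1}$ to $\langle u_{i-1},v_{i-1}\rangle$, contributes $t^2\delta_{i-1}=\delta_i$ to $\langle u_i,v_i\rangle$, and contributes zero to its other four pairs. This proves the first claim.

Suppose that a matrix with the same support has all critical pairs orthogonal. Let $\beta_0\ne0$ be the product of the two entries of its base row. Let $\beta_i$ be the inner product of $u_i$ and $v_i$ restricted to the first two rows of level $i$. Assume $\beta_{i-1}\ne0$, and denote restrictions to those two rows by a bar. Orthogonality of the critical pairs gives
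\[
\langle\bar u_{i-1},\bar v_{i-1}\rangle=-\beta_{i-1}\ne0,\qquad
\langle\bar u_i,\bar u_{i-1}\rangle=\langle\bar v_i,\bar v_{i-1}\rangle=0.
\]
These four vectors in $\R^2$ are nonzero. Thus $\bar u_i$ and $\bar v_i$ are nonzero multiples of $\bar u_{i-1}$ and $\bar v_{i-1}$ rotated by a right angle, and so $\beta_i\ne0$. By induction, $\langle u_\mu,v_\mu\rangle=\beta_\mu\ne0$, a contradiction.
\end{proof}

\subsection{The template and its random placement}
Given an X3C instance on $[3q]$, define
\begin{equation}\label{eq:parameters}
\begin{gathered}
a=\lceil2/\epsilon\rceil,\qquad \lambda=56a,\qquad g=16\lambda(q+1)^2,\qquad b=1+3qg(2\mu+1),\\
r=b^{8a},\qquad J_0=r^2/b^8,\qquad x_0=(q+1)J_0.
\end{gathered}
\end{equation}
These numbers are polynomial in $q$. They satisfy $x_0\le bJ_0\le r^2$ and $J_0\ge b^8r^{2-\epsilon}$.

The \emph{template} is a matrix with $b$ columns. It contains $g$ chains for each element of $[3q]$, each on its own rows. All chains share the column $u_\mu$, called the \emph{host}, and share no other column. The column $v_\mu$ of a chain is its \emph{terminal}. For each triple of the instance, we add a \emph{set row} with ones in the $3g$ terminals of its elements. For each triple and each pair of its terminals, we also add a row with entries $1$ and $-1$ in these two columns. By Lemma \ref{lem:chain}, distinct columns of the template are orthogonal, except that the host has inner product $\delta$ with every terminal.

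To obtain an excess close to $r^2$, we pack almost $r^2$ copies of the template into $r$ columns. Choose maps $\phi_1,\dots,\phi_{J_0}:[b]\to[r]$ whose values are all independent and uniform. We regard $\phi_c$ as placing the columns of copy $c$, and speak of the host, chains, and critical pairs of that copy. A copy is \emph{retained} if its map is injective and its image meets every other image in at most one point. Let $J$ be the number of retained copies.

Give each retained copy its own rows, and let $k_0$ be the total number of nonzeros in these copies. For each column $j\in[r]$, add $N:=k_0+(q+1)J+1$ \emph{private rows} equal to $e_j^\top$. Put
\begin{equation}\label{eq:k}
k:=rN+k_0+qJ,\qquad n:=k+r,
\end{equation}
and append zero rows to obtain $W\in\R^{n\times r}$. Thus $k=\|W\|_0+qJ$. The construction takes randomized polynomial time.

Two columns belong to at most one common retained copy. Consequently, a pair of columns is critical for at most one retained chain, and a critical pair shares no nonzero row of $W$ outside its chain.

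The main difficulty is that $h$ additional entries in one row affect $\binom h2$ inner products. To control this, let $\Gamma(Z)$ be the graph on $[r]$ with the edges $\{j,l\}$, $j\ne l$, for which $(Z^\top Z)_{jl}\ne0$. Let $\mathcal G$ consist of the graphs with at most $2b^2J_0$ edges that equal $\Gamma(Z)$ for some real matrix $Z$ with $r$ columns and $\|Z\|_0\le x_0$. This family does not depend on the placement. A vertex is \emph{heavy} in $\Gamma$ if its degree exceeds $r/b^3$. We say that $\Gamma$ \emph{hits} a chain if it contains one of its critical pairs.

\begin{lemma}\label{lem:random}
With probability at least $2/3$, all of the following hold.
\begin{enumerate}
\item[(i)] $J\ge J_0/2$.
\item[(ii)] For every copy $c$ and every $j\in[r]$, fewer than $\lambda$ other copies contain both $j$ and a column $l\ne j$ of copy $c$.
\item[(iii)] For every $\Gamma\in\mathcal G$, at most $J_0/(8(q+1))$ copies have a heavy host, and $\Gamma$ hits at most $\lambda x_0$ chains of the other copies.
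\end{enumerate}
\end{lemma}
\begin{proof}
A given copy is discarded with probability at most $b^2/r+J_0b^4/r^2\le2b^{-4}$. By Markov's inequality, (i) fails with probability at most $4b^{-4}$.

For (ii), fix $c$, $j$, and $\phi_c$. The other copies have the stated property independently, each with probability at most $b^3/r^2$. Thus (ii) fails with probability at most $rJ_0(J_0b^3/r^2)^\lambda\le r^3b^{-5\lambda}=r^{-32}$.

Since $J_0/r\ge\sqrt r$, the Chernoff bound shows that every column hosts at most $2J_0/r$ copies, except with probability $r\exp(-\sqrt r/3)$. A graph in $\mathcal G$ has at most $2r^2/b^6$ edges, and hence at most $4r/b^3$ heavy vertices. These host at most $8J_0/b^3\le J_0/(8(q+1))$ copies. This is the first part of (iii).

We next bound the size of $\mathcal G$. After deleting or adding zero rows, $Z$ has $x_0$ rows. There are at most $(x_0r)^{x_0}\le r^{3x_0}$ choices for $x_0$ positions that contain its support. For each choice, the entries of $Z^\top Z$ above the diagonal are $\binom r2$ polynomials of degree at most two in $x_0$ variables. Lemma \ref{lem:rbg} gives
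\[
|\mathcal G|\le r^{3x_0}(r^2+1)^{x_0}\le r^{6x_0}.
\]
Fix $\Gamma\in\mathcal G$ and condition on all hosts. Consider the chains whose host is not heavy. Each of their critical pairs lies in $\Gamma$ with probability at most $\max\{b^{-3},4b^{-6}\}=b^{-3}$. Each such chain is therefore hit with probability at most $(3\mu+1)b^{-3}\le b^{-2}$. These events are independent, because distinct chains use disjoint sets of the remaining random variables. There are at most $bJ_0$ chains. With $y=\lambda x_0$, the probability of at least $y$ hits is at most
\[
\binom{bJ_0}{y}b^{-2y}\le\Big(\frac{3J_0}{by}\Big)^{y}\le b^{-y}=r^{-7x_0}.
\]
By a union bound, the second part of (iii) fails with probability at most $r^{-x_0}$. Since $b>100$, the four failure probabilities sum to less than $1/3$.
\end{proof}

\subsection{Counting the additional nonzeros}
\begin{proposition}\label{prop:count}
Suppose that the X3C instance has no exact cover and that the conclusions of Lemma \ref{lem:random} hold. If $Y\in\R^{n\times r}$ has orthogonal columns and $\supp Y\supseteq\supp W$, then $\|Y\|_0\ge k+J/2$.
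\end{proposition}
\begin{proof}
Write $Y=V+Z$, where $\supp V=\supp W$ and $Z$ vanishes on $\supp W$. We must show that $\|Z\|_0\ge qJ+J/2$, so we may assume $\|Z\|_0\le x_0$. For $j\ne l$, orthogonality gives
\begin{equation}\label{eq:gram}
(V^\top V)_{jl}+(V^\top Z+Z^\top V)_{jl}+(Z^\top Z)_{jl}=0.
\end{equation}
The first term is nonzero for at most $b^2J_0$ unordered pairs. The second is nonzero for at most $bx_0\le b^2J_0$ unordered pairs, since each row of $W$ has at most $b$ nonzeros. Hence $\Gamma:=\Gamma(Z)$ belongs to $\mathcal G$.

From now on, all copies and chains are retained ones. A position $(i,j)\in\supp Z$ \emph{serves} a chain if that chain has a critical pair $\{j,l\}$ with $W_{il}\ne0$. By Lemma \ref{lem:chain}, every chain has a critical pair with $(V^\top V)_{jl}\ne0$. By \eqref{eq:gram}, every chain is therefore hit by $\Gamma$ or served by some position. Call the service \emph{regular} if $i$ is a set row of the copy containing the chain and $j$ is the host of that copy. In this case, the triple of row $i$ contains the element of the chain.

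We claim that a position $(i,j)$ serves at most $\lambda$ chains irregularly. If $i$ is not a set row, it has at most four nonzeros in $W$, so at most four chains are served. Let $i$ be a set row of copy $c$. Irregular service within copy $c$ requires $j$ to be a column other than the host, and such a column belongs to only one chain of $c$. If a chain of another copy $c'$ is served, then $c'$ contains $j$ and a column $l\ne j$ of $c$. The column $l$ is the unique common column of the two copies, so $c'$ determines the chain. By Lemma \ref{lem:random}(ii), there are at most $\lambda-1$ such copies. This proves the claim.

Among the copies whose host is not heavy, call a chain \emph{exceptional} if it is hit by $\Gamma$ or served irregularly. By the claim and Lemma \ref{lem:random}(iii), there are at most $2\lambda x_0$ exceptional chains. Call a copy \emph{bad} if its host is heavy, or if all $g$ chains of one of its elements are exceptional. By \eqref{eq:parameters}, the number of bad copies is at most
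\[
\frac{J_0}{8(q+1)}+\frac{2\lambda x_0}{g}=\frac{J_0}{4(q+1)}\le\frac{J}{2(q+1)}.
\]
In any other copy, every element has a regularly served chain. The set rows of that copy in which $Z$ is nonzero thus cover $[3q]$. As there is no exact cover, there are at least $q+1$ such rows. Different copies have different rows, and hence
\[
\|Z\|_0\ge(q+1)\Big(J-\frac{J}{2(q+1)}\Big)=qJ+\frac J2.\qedhere
\]
\end{proof}

\section{Hardness of exact penalization for SPCA}\label{sec:hard}
The SPCA objective depends only on the range of its argument. We must therefore exclude that a different basis of nearly the same subspace saves nonzeros. This is the purpose of the private rows.

Let $S$ be obtained from $W$ by normalizing its columns, and let $X=S(S^\top S)^{-1/2}\in\St$.

\begin{proposition}\label{prop:gap}
If $0<t\le1/(4n)$, then $X$ is well defined and $\|X-S\|_F\le r\delta$. Moreover, the following hold.
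\begin{enumerate}
\item[(i)] If an exact cover exists, some $Y\in\St$ has $\|Y\|_0\le k$ and $\|Y-S\|_F\le r\delta$.
\item[(ii)] If no exact cover exists and the conclusions of Lemma \ref{lem:random} hold, then every $Y\in\St$ with $\|Y\|_0\le k+2r^{2-\epsilon}$ satisfies
\[
\|X^\top Y\|_F^2\le r-\frac{t^2}{2500n^4}.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
The columns of $W$ have norms in $[1,2\sqrt n]$. Thus the nonzero entries of $S$ have modulus at least $t/(4\sqrt n)$, and the entries of $S^\top S-I$ have modulus at most $\delta$. It follows that $\|S^\top S-I\|_F\le r\delta<1$. Comparing singular values gives $\|X-S\|_F\le\|S^\top S-I\|_F$.

(i) In each retained copy, insert $-\delta$ in the host column in the $q$ set rows of an exact cover. This cancels the inner product of the host with each terminal and changes no other inner product between distinct columns. The result has orthogonal columns and $k$ nonzeros, and its distance from $W$ is $\sqrt{qJ}\,\delta\le r\delta$. Now normalize its columns. Normalization is nonexpansive on vectors of norm at least one, so (i) follows.

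(ii) Since $J\ge J_0/2>4r^{2-\epsilon}$, we have
\begin{equation}\label{eq:budget}
\|Y\|_0<k+J/2<(r+1)N.
\end{equation}
Put $Q=X^\top Y$ and $\zeta=\|Y-XQ\|_F$, so that $\zeta^2=r-\|Q\|_F^2$. Suppose that $\zeta<t/(50n^2)$. Since $\|Q\|_2\le1$ and $r\delta\le rt^4\le t/(50n^2)$, we obtain
\[
\|Y-SQ\|_F\le\eta:=\frac{t}{25n^2}.
\]
Call $Q_{jl}$ \emph{large} if $|Q_{jl}|>2\sqrt n\,\eta$. In this case, column $l$ of $Y$ is nonzero in all $N$ private rows of column $j$. By \eqref{eq:budget}, there are at most $r$ large entries.

Every row and column of $Q$ has squared norm in $[1-\zeta^2,1]$. Its entries that are not large contribute at most $4nr\eta^2<1/4$. Therefore each row and each column contains exactly one large entry, and this entry has modulus at least $1/2$. If $Q_{jl}$ is large and $S_{ij}\ne0$, then
\[
|Y_{il}|\ge\frac{t}{8\sqrt n}-2r\sqrt n\,\eta-\eta\ge\frac{t}{8\sqrt n}-3n^{3/2}\eta>0.
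\]
After a permutation of the columns of $Y$, we thus have $\supp Y\supseteq\supp W$. Proposition \ref{prop:count} now contradicts \eqref{eq:budget}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,1)$ and suppose that $\NP\not\subseteq\BPP$.
\begin{enumerate}
\item[(i)] For every efficient family of penalties for $\OPT_k$, there are SPCA instances with $\|A\|_2\le2$ and arbitrarily large $r$ such that
\[
\min_{\St}(f_A+\psi)<\OPT_{k+r^{2-\epsilon}}.
\]
\item[(ii)] For every efficient family of penalties for $\OPT^\sigma$, there are SPCA instances with $\|A\|_2\le2$, $\sigma\le1$, and arbitrarily large $r$ such that
\[
\min_{\St}(f_A+\psi)<\OPT^\sigma-\sigma r^{2-\epsilon}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that an efficient family is exact with excess $r^{2-\epsilon}$ for all sufficiently large $r$. We solve X3C in randomized polynomial time. It suffices to treat instances with large $q$, for which $r$ and $n$ are large.

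Let $\theta$ and $\pi$ be as in Definition \ref{def:efficient}, and put $\mu=\lceil2/\theta\rceil$. Carry out the construction of Section \ref{sec:supports}. It determines $n$, $r$, and $k$ independently of $t$. We may therefore choose $t=2^{-\pi(n)-n}$, and then $\delta\le\delta^\theta\le t^4$. Compute a rational $\widehat S\in[-1,1]^{n\times r}$ with $\|\widehat S-S\|_F\le\delta$, and set $A=\widehat S^\top$. All these data have polynomial bit length, and $\|A\|_2\le2$.

Since $\|\widehat S-X\|_F\le2r\delta$, we have, uniformly in $Y\in\St$ as $n\to\infty$,
\begin{equation}\label{eq:f}
f_A(Y)=-\|X^\top Y\|_F^2+o(t^3).
\end{equation}
Moreover, every $Y\in\St$ with $\|Y-S\|_F\le r\delta$ satisfies
\begin{equation}\label{eq:psi}
|\psi(Y)-\psi(\widehat S)|\le2^{\pi(n)}(2r\delta)^\theta\le2r\,2^{-n}t^3=o(t^3).
\end{equation}

(i) Use the penalty for the instance $(A,r,k)$. If an exact cover exists, Proposition \ref{prop:gap}(i) and \eqref{eq:psi} give $\psi(\widehat S)=o(t^3)$. If none exists, the conclusions of Lemma \ref{lem:random} hold with probability at least $2/3$. In that event, the assumed exactness, Proposition \ref{prop:gap}(ii), and \eqref{eq:f} give
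\[
\psi(X)\ge\OPT_{k+r^{2-\epsilon}}-f_A(X)\ge\frac{t^2}{2500n^4}-o(t^3).
\]
By \eqref{eq:psi}, $\psi(\widehat S)\ge t^3$. We evaluate $\psi(\widehat S)$ within $t^4$ and accept if the result is below $t^3/2$. This decides X3C with error probability at most $1/3$.

(ii) Use the penalty for $(A,r,\sigma)$ with $\sigma=t^3$. If an exact cover exists, then $\psi(\widehat S)\le\sigma k+o(\sigma)$ by Proposition \ref{prop:gap}(i) and \eqref{eq:psi}. Otherwise, assume again the conclusions of Lemma \ref{lem:random}. Every $Y\in\St$ either has more than $k+2r^{2-\epsilon}$ nonzeros or satisfies
\[
r-\|X^\top Y\|_F^2\ge\frac{t^2}{2500n^4}\ge\sigma(k+2r^{2-\epsilon}).
\]
Hence $\OPT^\sigma\ge-r+\sigma(k+2r^{2-\epsilon})-o(\sigma)$ by \eqref{eq:f}. The assumed exactness gives
\[
\psi(X)\ge\OPT^\sigma-\sigma r^{2-\epsilon}-f_A(X)\ge\sigma(k+1)-o(\sigma).
\]
By \eqref{eq:psi}, comparing an approximation of $\psi(\widehat S)$ with $\sigma(k+1/2)$ decides X3C with error probability at most $1/3$.

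In both cases we obtain $\NP\subseteq\BPP$, a contradiction.
\end{proof}

If the penalty does not depend on the data and vanishes on all sparse matrices, no complexity hypothesis is needed. This applies, for example, to $\gamma\rho_k^{\,\theta}$ with any $\gamma$.

\begin{corollary}\label{cor:unconditional}
For all $\epsilon\in(0,1)$ and $\theta\in(0,1]$, there are triples $(n,r,k)$ with arbitrarily large $r$ and the following property. If $\psi$ is $\theta$-H\"older continuous on $[-1,1]^{n\times r}$ and vanishes on all matrices there with at most $k$ nonzeros, then some $A$ with $\|A\|_2=1$ satisfies $\min_{\St}(f_A+\psi)<\OPT_{k+r^{2-\epsilon}}$.
\end{corollary}
\begin{proof}
Take $\mu=\lceil2/\theta\rceil$, an instance without an exact cover, and a placement satisfying Lemma \ref{lem:random}. Put $A=X^\top$ and let $t\to0$. Since $\psi(S)=0$, we have $f_A(X)+\psi(X)=-r+O(t^4)$. On the other hand, Proposition \ref{prop:gap}(ii) gives $\OPT_{k+r^{2-\epsilon}}\ge-r+t^2/(2500n^4)$.
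\end{proof}

We close with three comments on the scope of Theorem \ref{thm:main}. First, neither condition in Definition \ref{def:efficient} can be dropped. A multiple of the distance to the feasible set is Lipschitz and exact, while a multiple of $\max\{\|X\|_0-k,0\}$ is easy to evaluate and exact. Second, the H\"older constant must be uniform over data of bounded norm, as it is in \cite{JXCL,Kmeans} and in Section \ref{sec:upper}. The theorem does not exclude parameters that grow with finer features of $A$, such as its bit length. Third, the result is a worst-case statement for growing $r$. Its instances are tall, with $n=k+r$, so it also covers the setting of Theorem \ref{thm:smooth}(i). It makes no claim for fixed $r$, for square matrices, or for random data.

\section{Conclusions}\label{sec:concl}
For Lipschitz objectives on compact manifolds, the two DC penalties of \cite{JXCL} are exact in optimal value up to a number of additional nonzeros equal to the codimension. For SPCA on the Stiefel manifold, this number is $r(r+1)/2$. Unless $\NP\subseteq\BPP$, no efficient penalty reduces it to $r^{2-\epsilon}$, so the exponent attained by the DC models is the best possible in this class. It remains open whether an efficient penalty can achieve excess $o(r^2)$, and whether the reduction can be made deterministic. Our results concern global optimal values; corresponding statements for the critical points computed by Riemannian DC algorithms are also open.

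\end{document}
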